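\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\tr}{^{\sf T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diag}{\operatorname{diag}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{remark}{Remark}[section]

\title{A short proof of the convergence rates\\
for the inexact ADMM of Hager and Zhang}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short, self-contained analysis is given for I-ADMM, the inexact alternating
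direction method of multipliers proposed by Hager and Zhang for separable
convex problems with linear constraints. A single inequality for the inner loop
yields global convergence, the $\cO(1/k)$ and $\cO(1/k^2)$ rates, and the linear
rate under an error bound condition. The proof involves neither the exact
subproblem solutions nor a case distinction on the length of the inner loop.
It also strengthens the linear convergence theorem: the error contracts in one
step instead of two, and no hypothesis on the inner tolerance is needed.
\end{abstract}

\section{Introduction}

This paper concerns the problem
\begin{equation}\label{prob}
\min\ \Phi(x):=\sum_{i=1}^m \bigl(f_i(x_i)+h_i(x_i)\bigr)
\quad\text{subject to}\quad Ax:=\sum_{i=1}^m A_ix_i=b,
\end{equation}
in which $b\in\R^N$ and $x\in\R^n$ has blocks $x_i\in\R^{n_i}$.
Each $f_i$ is convex with a Lipschitz continuous gradient, each
$h_i:\R^{n_i}\to\R\cup\{\infty\}$ is proper, closed, and convex, and the
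matrices $A_i$ are arbitrary. Write $f(x)=\sum_if_i(x_i)$ and
$h(x)=\sum_ih_i(x_i)$. We suppose that the optimality system
\begin{equation}\label{kkt}
Ax^*=b,\qquad 0\in\nabla f(x^*)+A\tr\lambda^*+\partial h(x^*)
\end{equation}
has at least one solution $(x^*,\lambda^*)$.

The alternating direction method of multipliers (ADMM) \cite{GM76} minimizes the
augmented Lagrangian of \eqref{prob} one block at a time and then updates the
multiplier. For two blocks, an $\cO(1/k)$ rate is proved in \cite{HY12} and
linear rates in \cite{HSZ18,YH16}. With more blocks the method can diverge
\cite{CHYY16}; one remedy is the back substitution of He, Tao, and Yuan
\cite{HTY12}. Hager and Zhang \cite{HZ19,HZ20} combined back substitution with an
accelerated gradient loop that solves the block subproblems approximately.
For the version in \cite{HZ20}, called I-ADMM, they proved an $\cO(1/k)$ rate, an
$\cO(1/k^2)$ rate under strong convexity, and the 2-step linear rate
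$E_{k+2}^*\le\kappa E_k^*$ under either of two error bound conditions
\cite[Theorems~4.1, 4.2, 5.2, 5.3]{HZ20}. Here $\kappa<1$ and $E_k^*$ is a
weighted squared distance to the solution set. Later papers treat stochastic
\cite{BHZ22,BHSZ22} and nonconvex \cite{BZZ24} relatives of the method, but we
know of no other proof of the linear rate for I-ADMM.

The main difficulty is that the inner loop returns an average $z^k$ of its
iterates, which has no optimality condition of its own. In \cite{HZ20}, long
inner loops are handled by comparing $z^k$ with the exact subproblem solution and
invoking the stopping test, and short ones by estimating the inner iterates
individually. This distinction is made once for global convergence and again for
the linear rate. Since the stopping test refers to the preceding iteration, the
resulting contraction spans two steps.

We replace these arguments by two observations.
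\begin{enumerate}
\item The averaging step applies Jensen's inequality to a \emph{strongly} convex
function. One term of the remainder shows that the decrease in energy controls
the scaled distance from the starting point of the inner loop to $z^k$. This is
the quantity for which the stopping test was needed.
\item The resulting inequality for the inner loop holds at every test point.
At a solution, it gives the decrease in energy. At a damped proximal gradient
step from $z^k$, it bounds the squared KKT error by the same decrease, whatever
the length of the loop.
\end{enumerate}
All four rate theorems follow, and the two linear ones take the stronger form
$E_{k+1}^*\le\kappa E_k^*$ (Theorem~\ref{thm-linear}). Only elementary convex
analysis is used without proof.

The remaining ingredients are known. The energy and the summations in
Section~\ref{sec-sub} are those of \cite{HZ20}. Apart from the Jensen remainder,
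Lemma~\ref{lem-inner} is the usual estimate for accelerated gradient methods
\cite{AT06,Tseng10}; for inner loop versions, see \cite{Lan16},
\cite{HZ19,HZ20}, and \cite[Lemma~3.2]{BHZ22}. Lemma~\ref{lem-decay} is a variant
of \cite[Lemma~3.2]{HZ20}, derived in the prediction--correction manner of
\cite{HTY12}. The descent estimate \eqref{descent} is found in \cite{TY09}, and
the pairing of sufficient decrease with an error bound follows \cite{LT93}.
The use of test points other than solutions was suggested by Fercoq's work on the
smoothed duality gap \cite{Fercoq22}; see also \cite{DLY26}.

Section~\ref{sec-alg} states the algorithm. Section~\ref{sec-global} proves three
lemmas and deduces global convergence. The sublinear and linear rates are
obtained in Sections~\ref{sec-sub} and~\ref{sec-linear}, which are independent of
each other. The Appendix checks the two stepsize rules.

\subsection{Notation}
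The solution set of \eqref{kkt} is $\cW^*$, and
$\cL(x,\lambda)=\Phi(x)+\langle\lambda,Ax-b\rangle$ is the Lagrangian. If
$(x^*,\lambda^*)\in\cW^*$, then $x^*$ minimizes $\cL(\cdot,\lambda^*)$. Norms are
Euclidean, and $\|x\|_G^2=x\tr Gx$ for $G\succeq0$. We let $\zeta_i>0$ be a
Lipschitz constant for $\nabla f_i$, put $\zeta=\max_i\zeta_i$, and write
$\mu_{f,i},\mu_{h,i}\ge0$ for the convexity moduli of $f_i$ and $h_i$. With
$\prox_h(y)=\arg\min_x\{h(x)+\frac12\|x-y\|^2\}$, the KKT error is
\[
K(x,\lambda)=\|Ax-b\|+\sum_{i=1}^m
\bigl\|x_i-\prox_{h_i}\bigl(x_i-\nabla f_i(x_i)-A_i\tr\lambda\bigr)\bigr\|.
\]
Its zero set is $\cW^*$, and it is Lipschitz continuous because prox operators are
nonexpansive. The letter $c$ stands for positive constants that may change from
one use to the next, but do not depend on the iteration $k$, the test point $u$,
or the pair $(x^*,\lambda^*)$.

\section{Algorithm Structure}\label{sec-alg}

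Choose $Q_i\succ0$ with $\bar Q_i:=Q_i-A_i\tr A_i\succeq0$. Let $Q=\diag(Q_i)$,
and let $\nu>0$ be its smallest eigenvalue. Let $M$ be block lower triangular with
$M_{ii}=Q_i$ and $M_{ij}=A_i\tr A_j$ for $j<i$. Then
\begin{equation}\label{M}
P:=MQ^{-1}M\tr\succ0
\quad\text{and}\quad
M+M\tr-A\tr A-Q=\diag(\bar Q_i)\succeq0 .
\end{equation}
At iteration $k$, block $i$ is updated by approximately minimizing
$f_i+h_i+q_i^k$, where
\[
q_i^k(w)=\frac\rho2\Bigl\|\sum_{j<i}A_jz_j^k+A_iw+\sum_{j>i}A_jy_j^k-b
+\frac{\lambda^k}{\rho}\Bigr\|^2+\frac\rho2\|w-y_i^k\|_{\bar Q_i}^2 .
\]
The parameters are $\rho,\theta_1,\theta_2,\theta_3>0$, $\alpha,\sigma\in(0,1)$,
and a tolerance function $\psi$ with $\psi(t)>0$ for $t>0$.

\begin{algorithm}[I-ADMM \cite{HZ20}]\label{outer}
Start from $x^1=y^1$ and $\lambda^1$, with $\Gamma_i^0=0$ and
$\epsilon^0=\infty$. For $k=1,2,\ldots$:
\begin{itemize}
\item[1.] For $i=1,\ldots,m$, obtain $x_i^{k+1}$, $z_i^k$, $\Gamma_i^k$, $r_i^k$
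from Algorithm~\ref{inner}.
\item[2.] Stop if $\epsilon^k=\theta_1\|z^k-y^k\|+\theta_2\|Az^k-b\|
+\theta_3(\sum_ir_i^k)^{1/2}$ is small enough.
\item[3.] Put $y^{k+1}=y^k+\alpha M^{-\sf T}Q(z^k-y^k)$ and
$\lambda^{k+1}=\lambda^k+\alpha\rho(Az^k-b)$.
\end{itemize}
\end{algorithm}

\begin{algorithm}[inner loop for block $i$]\label{inner}
Start from $a^0=u^0=x_i^k$. For $l=1,2,\ldots$:
\begin{itemize}
\item[1a.] Select $\delta^l>0$ and $\alpha^l$, with $\alpha^1=1$ and
$\alpha^l\in(0,1)$ for $l>1$, so that the points
\begin{align*}
\bar a^l&=(1-\alpha^l)a^{l-1}+\alpha^lu^{l-1},\\
u^l&=\arg\min_w\Bigl\{\langle\nabla f_i(\bar a^l),w\rangle+h_i(w)+q_i^k(w)
+\frac{\delta^l}2\|w-u^{l-1}\|^2\Bigr\},\\
a^l&=(1-\alpha^l)a^{l-1}+\alpha^lu^l
\end{align*}
satisfy
\begin{equation}\label{ls}
f_i(a^l)\le f_i(\bar a^l)+\langle\nabla f_i(\bar a^l),a^l-\bar a^l\rangle
+\frac{(1-\sigma)\delta^l}{2\alpha^l}\|a^l-\bar a^l\|^2 .
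\end{equation}
\item[1b.] Let $\gamma^l=(1/\delta^1)\prod_{j=2}^l(1-\alpha^j)^{-1}$. Leave the
loop if $\gamma^l\ge\Gamma_i^{k-1}$ and
$\|a^l-x_i^k\|/\sqrt{\gamma^l}\le\psi(\epsilon^{k-1})$.
\end{itemize}
Return $x_i^{k+1}=u^l$, $z_i^k=a^l$, $\Gamma_i^k=\gamma^l$, and
$r_i^k=\sum_{j=1}^l\|u^j-u^{j-1}\|^2/\gamma^l$.
\end{algorithm}

Two rules for Step~1a are used in \cite{HZ19,HZ20}. The first is
\begin{equation}\label{rule1}
\delta^l=\frac{2\zeta_i}{(1-\sigma)l},\qquad\alpha^l=\frac2{l+1}.
\end{equation}
The second is a line search. Given $\omega>1$ and $\delta_0^l$ in a fixed interval
$[\delta_{\min},\delta_{\max}]\subset(0,\infty)$, it determines $\delta^l>0$ and
$\alpha^l$ from
\begin{equation}\label{rule2}
\frac1{\alpha^l}=1+\delta^l\sum_{p=1}^{l-1}\frac1{\delta^p},\qquad
\frac{\delta^l}{\alpha^l}=\delta_0^l\,\omega^j,
\end{equation}
with the least integer $j\ge0$ for which \eqref{ls} holds. As the Appendix shows,
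under either rule the inner loops terminate, and all of them satisfy
\begin{equation}\label{C1}
\delta^l\alpha^l\gamma^l=1\quad\text{for every } l
\end{equation}
and, for a constant $\bar\delta$ independent of $i$ and $k$,
\begin{equation}\label{C2}
\delta^1\le\bar\delta<\infty .
\end{equation}
The analysis uses no other property of the rules. From Step~1b it uses only
$\Gamma_i^k\ge\Gamma_i^{k-1}$.

\section{Global Convergence}\label{sec-global}

Introduce
\[
v^k=z^k-y^k,\qquad s^k=Az^k-b,\qquad
G_k=\diag(I/\Gamma_i^k),\qquad S=\diag(\mu_{h,i}I).
\]
Since $\nabla q_i^k(z_i^k)=A_i\tr(\lambda^k+\rho(Ay^k-b))+\rho(Mv^k)_i$, these
gradients are the blocks of
\begin{equation}\label{g}
g^k=A\tr\lambda^k+\rho A\tr(s^k-Av^k)+\rho Mv^k .
\end{equation}
Set $\tau=\min\{\sigma/2,\ \rho\nu/\bar\delta\}$. In statements that do not assume
\eqref{C2}, one may take $\bar\delta=\infty$ and $\tau=0$. The first lemma is the
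inequality for the inner loop; its $\tau$ term is the new feature.

\begin{lemma}\label{lem-inner}
If \eqref{C1} holds, then for all $u\in\R^n$,
\begin{multline}\label{key}
2\bigl[\Phi(z^k)-\Phi(u)+\langle g^k,z^k-u\rangle\bigr]
+\|z^k-u\|_S^2+\tau\|x^k-z^k\|_{G_k}^2\\
\le\|x^k-u\|_{G_k}^2-\|x^{k+1}-u\|_{G_k}^2 .
\end{multline}
\end{lemma}

\begin{proof}
Both sides are sums over the blocks, so we treat one block $i$ and a point
$u\in\R^{n_i}$ with $h_i(u)<\infty$. Let the loop end at step $L$, and write
$z=a^L$ and $\Gamma=\gamma^L$. With $\gamma^0=0$, we have
$(1-\alpha^l)\gamma^l=\gamma^{l-1}$ and $\alpha^l\gamma^l=1/\delta^l$. Hence
\begin{equation}\label{rec}
\gamma^l=\gamma^{l-1}+1/\delta^l,\qquad
\gamma^la^l=\gamma^{l-1}a^{l-1}+u^l/\delta^l,
\end{equation}
so $z=\sum_{l=1}^Lp_lu^l$, where the weights $p_l=1/(\delta^l\Gamma)$ add up to one.

Let $\ell_l\le f_i$ be the linearization of $f_i$ at $\bar a^l$. Multiplying
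\eqref{ls} by $\gamma^l$, and using \eqref{rec} and
$a^l-\bar a^l=\alpha^l(u^l-u^{l-1})$, we get
\begin{equation}\label{step-f}
\gamma^lf_i(a^l)\le\gamma^{l-1}f_i(a^{l-1})+\frac{\ell_l(u^l)}{\delta^l}
+\frac{1-\sigma}2\|u^l-u^{l-1}\|^2 .
\end{equation}
Next, $-\nabla f_i(\bar a^l)-\nabla q_i^k(u^l)-\delta^l(u^l-u^{l-1})$ is a
subgradient of $h_i$ at $u^l$. In terms of
\[
\varphi(w)=h_i(w)+\frac{\mu_{h,i}}2\|w-u\|^2+\langle\nabla q_i^k(w),w-u\rangle,
\]
the subgradient inequality at $u$ reads
\begin{equation}\label{step-h}
\ell_l(u^l)+\varphi(u^l)\le\ell_l(u)+h_i(u)+\frac{\delta^l}2
\bigl(\|u^{l-1}-u\|^2-\|u^l-u\|^2-\|u^l-u^{l-1}\|^2\bigr).
\end{equation}
Add $1/\delta^l$ times \eqref{step-h} to \eqref{step-f}, use
$\ell_l(u)\le f_i(u)$, sum over $l$, and divide by $\Gamma$. Keeping only the
first of the terms $\|u^l-u^{l-1}\|^2$, we obtain
\begin{equation}\label{summed}
f_i(z)+\sum_{l=1}^Lp_l\varphi(u^l)+\frac\sigma{2\Gamma}\|u^1-u^0\|^2
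\le f_i(u)+h_i(u)+\frac{\|u^0-u\|^2-\|u^L-u\|^2}{2\Gamma}.
\end{equation}
The quadratic $q_i^k$ has Hessian $\rho Q_i$, so the last term of $\varphi$ has
Hessian $2\rho Q_i$, and $\varphi(w)-\rho\nu\|w-z\|^2$ is convex. By Jensen's
inequality for this function,
\[
\sum_{l=1}^Lp_l\varphi(u^l)\ge\varphi(z)+\rho\nu\sum_{l=1}^Lp_l\|u^l-z\|^2
\ge\varphi(z)+\frac{\rho\nu}{\bar\delta\,\Gamma}\|u^1-z\|^2 .
\]
Insert this in \eqref{summed} and use
$\|u^1-u^0\|^2+\|u^1-z\|^2\ge\frac12\|u^0-z\|^2$. As $u^0=x_i^k$ and
$u^L=x_i^{k+1}$, twice the result is block $i$ of \eqref{key}.
\end{proof}

For $(x^*,\lambda^*)\in\cW^*$, define the energy, the gap, and the decrement by
\begin{align*}
E_k&=\rho\|y^k-x^*\|_P^2+\frac1\rho\|\lambda^k-\lambda^*\|^2
+\alpha\|x^k-x^*\|_{G_k}^2,\\
\Delta^k&=\cL(z^k,\lambda^*)-\Phi(x^*)\ge0,\\
D_k&=\rho(1-\alpha)\bigl(\|v^k\|_Q^2+\|s^k\|^2\bigr)+\tau\|x^k-z^k\|_{G_k}^2 .
\end{align*}
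Let $E_{k+1}^-$ be $E_{k+1}$ with $G_k$ in place of $G_{k+1}$. We first test
\eqref{key} at a solution.

\begin{lemma}\label{lem-decay}
If \eqref{C1} holds, then for every $(x^*,\lambda^*)\in\cW^*$,
\begin{equation}\label{decay}
E_k-E_{k+1}\ \ge\ E_k-E_{k+1}^-\ \ge\
\alpha\bigl(D_k+2\Delta^k+\|z^k-x^*\|_S^2\bigr).
\end{equation}
\end{lemma}

\begin{proof}
The first inequality holds because $G_{k+1}\preceq G_k$. Write $v=v^k$, $s=s^k$, and
\[
T=\langle\lambda^k-\lambda^*,s\rangle+\rho\langle Mv,y^k-x^*\rangle,\qquad
U=\rho\bigl(\|v\|_Q^2+\|s\|^2\bigr).
\]
By Step~3, $P(y^{k+1}-y^k)=\alpha Mv$, $\|y^{k+1}-y^k\|_P=\alpha\|v\|_Q$, and
$\lambda^{k+1}-\lambda^k=\alpha\rho s$. Expanding the squares gives
\begin{equation}\label{expand}
(E_k-E_{k+1}^-)/\alpha=\|x^k-x^*\|_{G_k}^2-\|x^{k+1}-x^*\|_{G_k}^2-2T-\alpha U .
\end{equation}
We have $A(z^k-x^*)=s$, and $2\langle Mv,v\rangle\ge\|Av\|^2+\|v\|_Q^2$ by
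\eqref{M}. Thus \eqref{g} yields
\begin{align*}
2\langle g^k,z^k-x^*\rangle
&=2\langle\lambda^*,s\rangle+2T
+2\rho\bigl(\|s\|^2-\langle Av,s\rangle+\langle Mv,v\rangle\bigr)\\
&\ge2\langle\lambda^*,s\rangle+2T+U+\rho\|s-Av\|^2 .
\end{align*}
Use this in \eqref{key} with $u=x^*$, and substitute the result in \eqref{expand}.
The terms $2T$ cancel, and \eqref{decay} follows.
\end{proof}

We now test \eqref{key} at a point near $z^k$.

\begin{lemma}\label{lem-res}
If \eqref{C1} and \eqref{C2} hold, then
\begin{equation}\label{res}
K(z^k,\lambda^k)^2\le cD_k,
\end{equation}
and for every $(x^*,\lambda^*)\in\cW^*$,
\begin{equation}\label{upper}
E_k\le c\bigl(D_k+\|z^k-x^*\|^2+\|\lambda^k-\lambda^*\|^2\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Here $\tau>0$, and $G_k\preceq\bar\delta I$ because $\Gamma_i^k\ge1/\delta^1$.
The triangle inequality through $z^k$ gives
\[
\|y^k-u\|_P^2+\|x^k-u\|_{G_k}^2\le c\bigl(D_k+\|u-z^k\|^2\bigr)
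\quad\text{for all }u,
\]
and $u=x^*$ yields \eqref{upper}. Also $\|g^k-A\tr\lambda^k\|^2\le cD_k$ by
\eqref{g}. Hence \eqref{key} implies
\begin{equation}\label{gap}
\cL(z^k,\lambda^k)-\cL(u,\lambda^k)
\le\langle g^k-A\tr\lambda^k,u-z^k\rangle+\tfrac12\|x^k-u\|_{G_k}^2
\le c\bigl(D_k+\|u-z^k\|^2\bigr).
\end{equation}
Let $\xi=\nabla f(z^k)+A\tr\lambda^k$ and $d=\prox_h(z^k-\xi)-z^k$. Then
$-\xi-d\in\partial h(z^k+d)$, so
$h(z^k+d)-h(z^k)+\langle\xi,d\rangle\le-\|d\|^2$. Since $h$ is convex and
$\nabla f$ is Lipschitz continuous,
\begin{equation}\label{descent}
\cL(z^k+td,\lambda^k)\le\cL(z^k,\lambda^k)-t\|d\|^2+\tfrac12\zeta t^2\|d\|^2,
\qquad0\le t\le1 .
\end{equation}
Taking $u=z^k+td$ in \eqref{gap}, we find $t\|d\|^2\le c_1(D_k+t^2\|d\|^2)$, with
$c_1\ge1$ independent of $k$ and $t$. The choice $t=1/(2c_1)$ gives
$\|d\|^2\le4c_1^2D_k$. This proves \eqref{res}, because
$K(z^k,\lambda^k)\le\|s^k\|+\sqrt m\,\|d\|$.
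\end{proof}

These lemmas give a brief proof of \cite[Theorem~3.3]{HZ20}.

\begin{theorem}\label{thm-global}
If \eqref{C1} and \eqref{C2} hold and I-ADMM does not stop, then
$(y^k,\lambda^k)$ and $(z^k,\lambda^k)$ converge to the same point of $\cW^*$.
\end{theorem}

\begin{proof}
By \eqref{decay}, $(y^k,\lambda^k)$ is bounded and $D_k\to0$, so $z^k-y^k\to0$.
Let $(x^*,\lambda^*)$ be a cluster point of $(z^k,\lambda^k)$. It lies in $\cW^*$
by \eqref{res}. For this pair, $E_k$ is nonincreasing, and it tends to zero along
a subsequence by \eqref{upper}. Hence $E_k\to0$.
\end{proof}

\section{Sublinear Convergence Rates}\label{sec-sub}

The sublinear rates come from summing \eqref{decay}, as in \cite{HZ20}. In this
section $(x^*,\lambda^*)$ is any element of $\cW^*$.

\begin{theorem}\label{thm-sub1}
If \eqref{C1} holds, then $\bar z^t=\frac1t\sum_{k=1}^tz^k$ satisfies
\[
\cL(\bar z^t,\lambda^*)-\Phi(x^*)\le\frac{E_1}{2\alpha t}.
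\]
\end{theorem}

\begin{proof}
By \eqref{decay}, $2\alpha\sum_{k=1}^t\Delta^k\le E_1$. Now use the convexity of
$\cL(\cdot,\lambda^*)$.
\end{proof}

The faster rate requires strong convexity and a growing penalty.

\begin{assumption}\label{ass-strong}
The number $\mu=\min_i(\mu_{f,i}+3\mu_{h,i})$ is positive.
\end{assumption}

\begin{theorem}\label{thm-sub2}
Let \eqref{C1} and Assumption~\ref{ass-strong} hold. Suppose that
$k/\Gamma_i^k\ge(k+1)/\Gamma_i^{k+1}$ for all $i$ and $k$, and that iteration $k$
uses the penalty
\[
\rho_k=(k_0+k)\theta,\quad\text{where}\quad
\theta=\frac{\alpha\mu}{8\|P\|},\qquad
k_0=\frac{4\|Q^{-1/2}PQ^{-1/2}\|}{\alpha(1-\alpha)} .
\]
Let $\tilde z^t$ be the average of $z^1,\ldots,z^t$ with weights proportional to
$k_0+k$. Then
\begin{equation}\label{fast}
\cL(\tilde z^t,\lambda^*)-\Phi(x^*)\le\frac{2\bar c}{\alpha[t(t+1)+2k_0t]},
\qquad
\|y^{t+1}-x^*\|_P^2\le\frac{\bar c}{\theta(k_0+t)^2},
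\end{equation}
where $\bar c=\theta k_0^2\|y^1-x^*\|_P^2+\theta^{-1}\|\lambda^1-\lambda^*\|^2
+\alpha(k_0+1)\|x^1-x^*\|_{G_1}^2$.
\end{theorem}

\begin{proof}
The second inequality of \eqref{decay} concerns a single iteration, so it holds
with $\rho=\rho_k$ in $E_k$, $E_{k+1}^-$, and $D_k$. Since $x^*$ minimizes
$\cL(\cdot,\lambda^*)$, we have
$\Delta^k\ge\frac12\sum_i(\mu_{f,i}+\mu_{h,i})\|z_i^k-x_i^*\|^2$. The choices of
$\theta$ and $k_0$ therefore give
\begin{gather*}
\Delta^k+\|z^k-x^*\|_S^2\ge\frac\mu2\|z^k-x^*\|^2
\ge\frac{4\theta}\alpha\|z^k-x^*\|_P^2,\\
D_k\ge k_0\theta(1-\alpha)\|v^k\|_Q^2\ge\frac{4\theta}\alpha\|z^k-y^k\|_P^2 .
\end{gather*}
Thus $E_k-E_{k+1}^-\ge\alpha\Delta^k+2\theta\|y^k-x^*\|_P^2$. With $J=k_0+k$, define
\[
B_k=\theta(J-1)^2\|y^k-x^*\|_P^2+\theta^{-1}\|\lambda^k-\lambda^*\|^2
+\alpha J\|x^k-x^*\|_{G_k}^2 .
\]
From $J^2-2J\le(J-1)^2$ we get $J(E_k-2\theta\|y^k-x^*\|_P^2)\le B_k$. Since
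$(J+1)/J\le(k+1)/k$, we also have $JG_k\succeq(J+1)G_{k+1}$, and so
$JE_{k+1}^-\ge B_{k+1}$. Hence $\alpha J\Delta^k\le B_k-B_{k+1}$, and summation
yields
\[
\alpha\sum_{k=1}^t(k_0+k)\Delta^k+\theta(k_0+t)^2\|y^{t+1}-x^*\|_P^2
\le B_1=\bar c .
\]
Both bounds follow, the first by convexity of $\cL(\cdot,\lambda^*)$.
\end{proof}

\begin{remark}
The second bound in \eqref{fast} is the one derived in \cite[(4.12)]{HZ20}. It
gives a Euclidean bound with the extra factor $\|P^{-1}\|$. The statement
\cite[(4.7)]{HZ20} omits the subscript $P$, which must be a misprint: replacing
$(A,b,Q,\lambda^1,\theta_2)$ by
$(\varepsilon A,\varepsilon b,\varepsilon^2Q,\lambda^1/\varepsilon,
\theta_2/\varepsilon)$ preserves $y^k$, $k_0$, and $\bar c$, but divides $\theta$
by $\varepsilon^2$.
\end{remark}

\section{Linear Convergence}\label{sec-linear}

The penalty $\rho$ is again fixed. Define
\[
E_k^*=\min_{(x^*,\lambda^*)\in\cW^*}E_k,\qquad
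\cE(x,\lambda)=\min_{(x^*,\lambda^*)\in\cW^*}
\Bigl(\rho\|x-x^*\|_P^2+\frac1\rho\|\lambda-\lambda^*\|^2\Bigr)^{1/2}.
\]
The minima are attained because $\cW^*$ is closed and $P\succ0$. The two error
bound conditions of \cite{HZ20} are the following.

\begin{assumption}\label{ass-eb1}
For some $\beta,\eta>0$, the inequality $\cE(x,\lambda)\le\beta$ implies
$\cE(x,\lambda)\le\eta K(x,\lambda)$.
\end{assumption}

\begin{assumption}\label{ass-eb2}
The function $\Phi$ is strongly convex, so that $\cW^*=\{x^*\}\times\Lambda^*$.
For some $\beta,\eta>0$, the inequality $\dist(\lambda,\Lambda^*)\le\beta$ implies
$\dist(\lambda,\Lambda^*)\le\eta K(x^*,\lambda)$.
\end{assumption}

On a compact set, the restriction involving $\beta$ can be removed by enlarging
$\eta$. Indeed, on the compact subset where the distance is at least $\beta$, the
KKT error is continuous and positive, so the ratio of the two is bounded.

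\begin{theorem}\label{thm-linear}
Let \eqref{C1} and \eqref{C2} hold, as they do for the rules \eqref{rule1} and
\eqref{rule2}. Under Assumption~\ref{ass-eb1} or Assumption~\ref{ass-eb2}, there
is $\kappa\in(0,1)$ such that
\[
E_{k+1}^*\le\kappa E_k^*\qquad\text{at every iteration } k\ge1 .
\]
\end{theorem}

\begin{proof}
By \eqref{decay}, $\alpha D_k\le E_k\le E_1$ for any fixed pair in $\cW^*$. Hence
the points $(z^k,\lambda^k)$ lie in a compact set, and the error bound applies to
all of them.

Fix $k$, and form $\Delta^k$ with the pair $(x^*,\lambda^*)$ that attains $E_k^*$.
We claim that
\begin{equation}\label{dist}
\cE(z^k,\lambda^k)^2\le c\,(D_k+\Delta^k).
\end{equation}
Under Assumption~\ref{ass-eb1}, this is immediate from \eqref{res}. Under
Assumption~\ref{ass-eb2}, the Lipschitz continuity of $K$ gives
\[
\cE(z^k,\lambda^k)\le c\bigl(\|z^k-x^*\|+K(x^*,\lambda^k)\bigr)
\le c\bigl(\|z^k-x^*\|+K(z^k,\lambda^k)\bigr),
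\]
and \eqref{dist} follows from \eqref{res} and the strong convexity bound
$\|z^k-x^*\|^2\le c\Delta^k$.

Apply \eqref{upper} to the pair that attains $\cE(z^k,\lambda^k)$. With
\eqref{dist}, this gives $E_k^*\le C(D_k+\Delta^k)$ for some $C\ge1$ independent
of $k$. Then \eqref{decay}, applied to the pair that attains $E_k^*$, yields
\[
E_{k+1}^*\le E_k^*-\alpha(D_k+\Delta^k)\le(1-\alpha/C)\,E_k^* .\qedhere
\]
\end{proof}

In particular $E_{k+2}^*\le\kappa^2E_k^*$, which proves Theorems~5.2 and~5.3 of
\cite{HZ20} without their hypothesis $\psi(t)\le c_\psi t$. As in those theorems,
$\kappa$ may depend on the starting point, because the error bounds are local.

\begin{remark}
The test involving $\psi$ in Step~1b was never used, so every result remains true
when it is deleted. For example, one may use the rule \eqref{rule1} with any
fixed number of inner steps per block, since $\Gamma_i^k$ is then constant for
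$k\ge1$. By Theorem~\ref{thm-linear}, this variant reaches $E_k^*\le\varepsilon$
with $\cO(\log(1/\varepsilon))$ gradient evaluations in total.
\end{remark}

\section{Conclusion}

The convergence rates of I-ADMM all follow from the inequality \eqref{key}. One
test point shows that the energy falls by at least $\alpha D_k$, and another
shows that $D_k$ dominates the squared KKT error at the same iteration. An error
bound then gives a contraction at every step. The adaptive inner tolerance of
\cite{HZ20} may be valuable in computation, but the rates do not rely on it.

\section{Appendix: Verification of the Stepsize Rules}

The following facts go back to \cite{HZ19}; we prove them for completeness.

\medskip\noindent\textbf{Proof of \eqref{C1}.}
For \eqref{rule1}, $\delta^l=\delta^1/l$ and $\gamma^l=l(l+1)/(2\delta^1)$, so
$\delta^l\alpha^l\gamma^l=1$. For \eqref{rule2}, put
$\Sigma^l=\sum_{p\le l}1/\delta^p$. The first equation says that
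$\delta^l\alpha^l\Sigma^l=1$. Hence $1-\alpha^l=\Sigma^{l-1}/\Sigma^l$, and the
product defining $\gamma^l$ telescopes to $\Sigma^l$.

\medskip\noindent\textbf{Proof of \eqref{C2}.}
The test \eqref{ls} is passed whenever $\delta^l/\alpha^l\ge\zeta_i/(1-\sigma)$.
For \eqref{rule1} this is always so, and $\delta^l\le2\zeta/(1-\sigma)$. For
\eqref{rule2}, the search therefore ends with
$\delta^l\le\delta^l/\alpha^l\le\max\{\delta_{\max},\omega\zeta/(1-\sigma)\}$.
In both cases one constant $\bar\delta$ bounds every $\delta^l$.

\medskip\noindent\textbf{Termination of the inner loop.}
By \eqref{rec}, $\gamma^l\ge l/\bar\delta\to\infty$. The derivation of
\eqref{summed} is valid for every $L$, whether or not the loop ends there. For a
fixed $u$ with $h_i(u)<\infty$, it shows, together with Jensen's inequality, that
$f_i(a^L)+\varphi(a^L)$ is bounded above. As $f_i+\varphi$ is strongly convex, the
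points $a^L$ are bounded. Finally, $\epsilon^{k-1}>0$ because the algorithm has
not stopped. Both tests in Step~1b are therefore met for large $l$.

\end{document}
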